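# The Sample Complexity of Inventory Control for Every Cost Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

How many demand samples per period does a retailer need, given the holding costs $h_t$ and backlogging costs $p_t$ that she actually faces? We study this question in the $T$-period backlog model with independent demands in $[0,\bar D]$, zero lead time and zero ordering cost. Let $\Gamma$ be the largest value of $\sum\sqrt{p_a(h_a+\dots+h_b)}$ over families of disjoint time intervals $[a,b]$. We give an algorithm that returns an $\epsilon$-optimal policy with probability $1-\delta$ from $O\big((1+\bar D^2\Gamma^2\epsilon^{-2})\log(2/\delta)\big)$ samples per period. For every cost sequence and all sufficiently small $\epsilon$, we show that $\Omega(\bar D^2\Gamma^2\epsilon^{-2})$ samples per period are necessary at constant confidence. All constants are universal. The upper bound is never of larger order than the best previous one, and it can be smaller by a factor of $T^2$.

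**Keywords:** inventory control, dynamic programming, sample complexity, minimax lower bounds, optimal stopping

## 1. Introduction

We consider a retailer who manages one product over $T$ periods. She knows her costs but sees the time-varying demand distributions only through samples. Her aim is a policy whose expected total cost is within $\epsilon$ of the optimum.

Qin, Simchi-Levi and Zhu (2023, Theorem 10) showed that $\tilde O(T^3\epsilon^{-2})$ samples per period suffice when costs and demands are bounded. Later work lowered this to $O(c_{\max}^2\bar D^2T^2\epsilon^{-2})$, where $c_{\max}$ is the largest cost coefficient, and showed that this order is necessary when all coefficients equal one (Xie et al., 2024; Qin et al., 2026).

Equal coefficients are a special case. Shortages often cost much more than storage, and most of the cost of excess stock may be a single write-off at the end of a season. Since the retailer knows her costs before she collects data, two questions remain.

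1. For a given cost sequence, how many samples per period are necessary?
2. Does one algorithm attain this number for all cost sequences?

### 1.1. Our Approach and Main Contributions

Both answers are given by
$$
\Gamma:=\max_{\mathcal I}\sum_{[a,b]\in\mathcal I}\sqrt{p_a\,(h_a+\dots+h_b)},\tag{1}
$$
where $\mathcal I$ ranges over families of disjoint intervals of periods.

- **Upper bound (Theorem 10).** For all nonnegative costs and all $\epsilon>0$, $O\big((1+\bar D^2\Gamma^2\epsilon^{-2})\log(2/\delta)\big)$ samples per period suffice. As in Qin et al. (2023), the guarantee holds simultaneously for all starting periods and all stock levels in $[-\bar D,\bar D]$. For bounded costs and demands, our running time bound is also a factor of $T$ below theirs.
- **Lower bound (Theorem 2).** For every cost sequence with $\Gamma>0$ and every $\epsilon$ below an explicit threshold, success probability $3/4$ requires $\Omega(\bar D^2\Gamma^2\epsilon^{-2})$ samples per period.

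For constant costs $h,p>0$, the sample complexity at constant confidence is therefore $\Theta(hp\,\bar D^2T^2\epsilon^{-2})$ whenever $\epsilon\le \bar DT\min\{h,p\}/256$. The previous upper bound has $\max\{h,p\}^2$ in place of $hp$. Table 1 shows that the dependence on the horizon can change as well.

| Costs | Best previous bound | Sample complexity |
|---|---|---|
| $p_t=h_t=1$ | $O(T^2\epsilon^{-2})$ | $\Theta(T^2\epsilon^{-2})$ (known) |
| $p_t=1$, $h_t=1/T$ | $O(T^2\epsilon^{-2})$ | $\Theta(T\epsilon^{-2})$ |
| $p_t=1$, $h_T=1$, other $h_t=0$ | $O(T^2\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| $h_t=1$, $p_t=\mathbf 1\{t\equiv1 \bmod k\}$, $k$ divides $T$ | $O(T^2\epsilon^{-2})$ | $\Theta(T^2k^{-1}\epsilon^{-2})$ |

*Table 1: Samples per period for $\bar D=1$, $\epsilon\le1/256$ and success probability $3/4$.*

The algorithm is empirical dynamic programming with two safeguards against rare events. Its analysis treats understocking and overstocking separately. For understocking, we fix a stock level and cut the horizon at the periods in which the optimal base stock exceeds it. For overstocking, we prove a weighted maximal inequality for the error in the marginal value of inventory. Both arguments produce interval sums of the form (1).

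### 1.2. Related Works

Sample-based multistage inventory control goes back to Levi et al. (2007), and Cheung and Simchi-Levi (2019) treat capacities. Both papers concern relative error. For the single-period problem, see Besbes and Mouchtaki (2023) and the survey of Chen and Ma (2024).

The closest results concern additive error. Xie et al. (2024) removed a factor of $T$ from the bound of Qin et al. (2023) by uniform convergence over base-stock policies. Qin et al. (2026, Corollary 1) state the resulting bound for time-varying costs as $O(c_{\max}^2\bar D^2T^2\epsilon^{-2}(1+\log(1/\delta)))$. They also prove that $\Omega(T^3\epsilon^{-2})$ samples in total are necessary when $h_t=p_t=1$. Han et al. (2026) obtain the same leading order, up to logarithms, through a decomposition in marginal values. They also prove lower bounds and treat censored demand. These upper bounds depend on the costs through $c_{\max}$, and $\Gamma\le Tc_{\max}$ always holds.

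Several ingredients below come from earlier work.

- Working with derivatives of the value functions follows Levi et al. (2007) and Han et al. (2026).
- Viewing each unit of stock as a stopping problem is the single-unit approach of Muharremoglu and Tsitsiklis (2008).
- Summing conditional variances along a trajectory follows Azar et al. (2013).
- The potential in Lemma 7 is in the style of Burkholder's method and of pathwise proofs of Doob's inequality (Acciaio et al., 2013).
- Our lower bound extends the construction of Qin et al. (2026), which alternates Bernoulli and reset periods, by inserting stretches of zero demand.

## 2. Model, Data, and Structural Results

### 2.1. Notations

We write $[T]=\{1,\dots,T\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. For periods $a,b$, the interval $[a,b]$ is $\{a,\dots,b\}$, which is empty if $a>b$. For a set $I$ of periods, $h(I)=\sum_{t\in I}h_t$ and $D(I)=\sum_{t\in I}D_t$. We put
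$$\bar p_{a,t}=\max_{a\le s\le t}p_s,\qquad M=\sum_{t}(h_t+p_t).$$
An integral without limits is a Lebesgue integral over $[0,1]$.

### 2.2. Learning Protocol

In period $t$ the retailer sees her stock $x_t$ and raises it to some $y_t\ge x_t$, immediately and at no cost. Demand $D_t$ then occurs. She pays $h_t(y_t-D_t)^++p_t(D_t-y_t)^+$, and $x_{t+1}=y_t-D_t$. The coefficients $h_t,p_t\ge0$ are known. The demands are independent, with unknown laws on $[0,\bar D]$.

The data consist of $N$ draws from the law of each $D_t$, all mutually independent. Let $V_t^\pi(x)$ be the expected cost of policy $\pi$ from period $t$ and stock $x$, and let $V_t^*(x)$ be the optimal cost. A policy is *$\epsilon$-optimal* if $V_t^\pi(x)-V_t^*(x)\le\epsilon$ for all $t\in[T]$ and $|x|\le\bar D$. The *base-stock policy* $S=(S_1,\dots,S_T)$ chooses $y_t=\max\{x_t,S_t\}$.

Dividing demands, stock levels and $\epsilon$ by $\bar D$, we take $\bar D=1$ from now on, except in the two theorem statements.

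### 2.3. Optimal Solution with Complete Demand Information

The Bellman equations are $V^*_{T+1}=0$ and $V_t^*(x)=\min_{y\ge x}U_t(y)$, where
$$U_t(y)=\mathbb E\big[h_t(y-D_t)^++p_t(D_t-y)^++V^*_{t+1}(y-D_t)\big].$$
These functions are convex. Let $u_t$ and $v_t$ be the right derivatives of $U_t$ and $V_t^*$. They are nondecreasing, and $v_t$ vanishes on the negative half-line. For $z\in[0,1]$ define
$$q_t(z)=\mathbb P(D_t>z),\qquad P_tf(z)=\mathbb E\big[f(z-D_t)\mathbf 1\{D_t\le z\}\big].$$
Then $P_t1=1-q_t$, and differentiation gives
$$
u_t=P_t(h_t+v_{t+1})-p_tq_t,\qquad v_t=u_t^+,\qquad v_{T+1}=0.\tag{2}
$$
In particular, $u_t^-\le p_tq_t$ and $u_t(1)\ge0$. The levels $S_t^*=\min\{z\ge0:u_t(z)\ge0\}$ define an optimal base-stock policy.

### 2.4. The Cost Index

For an interval $I=[a,b]$, let $\gamma(I)=\big(\sum_{t\in I}h_t\bar p_{a,t}\big)^{1/2}$.

**Lemma 1.** *(i) $\Gamma\le M/2$. (ii) If $p_t$ is nondecreasing, then $\Gamma=\sum_t\sqrt{h_tp_t}$. (iii) Every family $\mathcal I$ of disjoint intervals satisfies $\sum_{I\in\mathcal I}\gamma(I)\le\Gamma$.*

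*Proof.* Part (i) is the AM–GM inequality. For (ii), subadditivity of the square root shows that singletons are optimal in (1). For (iii), cut each interval wherever the running maximum of $p$ increases, and use subadditivity again. ∎

The maximum in (1) is a longest-path problem and can be computed in $O(T^2)$ operations.

## 3. Sample Complexity Lower Bounds

Let $\mathcal I$ be a nonempty family of disjoint intervals $I=[a,b]$, each with $p_ah(I)>0$. Let $\Gamma(\mathcal I)$ be its sum in (1). Let $r(\mathcal I)$ be the largest of the ratios $p_a/h(I)$ and $h(I)/p_a$ in the family.

**Theorem 2.** *Fix any costs and any such family $\mathcal I$, and let $0<\epsilon\le\bar D\,\Gamma(\mathcal I)/(256\sqrt{r(\mathcal I)})$. Suppose an algorithm uses at most $N$ samples from each period and, for all demand laws on $[0,\bar D]$, returns with probability at least $3/4$ a policy with $V_1^\pi(0)-V_1^*(0)\le\epsilon$. Then*
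$$N>\Big(\frac{\bar D\,\Gamma(\mathcal I)}{128\,\epsilon}\Big)^2 .$$
*The algorithm may be randomized, and the policy may be randomized and history-dependent.*

If $\Gamma>0$, a maximizing family gives $\Gamma(\mathcal I)=\Gamma$. Singletons give the lower bounds for constant costs and for the first three rows of Table 1. Intervals of length $k$ give the last row.

The proof, in Appendix A, turns each interval into one newsvendor problem. A unit bought in period $a$ either saves $p_a$ or stays in stock for the whole interval.

## 4. A Sample Efficient Algorithm for All Costs

### 4.1. Additional Notations

Given $n$ samples from period $t$, let $\hat P_t$ and $\hat q_t$ be the empirical versions of $P_t$ and $q_t$. Let $\hat u_t,\hat v_t$ solve (2) with $\hat P_t,\hat q_t$. These functions are also nondecreasing, and they depend only on samples from periods $t,\dots,T$.

The remaining notation is used only in the analysis. Put $\mu_t=\mathbb ED_t$. Cut $[T]$ from left to right into *epochs* $J_1,J_2,\dots$, closing an epoch as soon as its total mean demand reaches $4$. Every epoch has total mean at most $5$, and every epoch but the last has total mean at least $4$. Let $\ell(t)$ be the index of the epoch containing $t$, and define
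$$
G_j^2=\sum_{s\ge\min J_j}(2/3)^{\ell(s)-j}\,h_s\,\bar p_{\min J_j,\,s},\qquad
\alpha_t=h_t+\int v_{t+1}-\int v_t .
$$

By Fubini's theorem, $\int(f-P_tf)=\int q_t(1-z)f(z)\,dz$. For functions $f_a,\dots,f_b$ on $[0,1]$, we can therefore write
$$
\begin{aligned}
\Lambda_{a,b}(f)&:=\sum_{t=a}^{b-1}\int(f_t-P_tf_{t+1})+\int f_b\\
&=\int f_a+\sum_{t=a}^{b-1}\int q_t(1-z)f_{t+1}(z)\,dz .
\end{aligned}\tag{3}
$$
Thus $\Lambda_{a,b}$ is a positive linear functional. If $a$ and $b$ lie in the same epoch, then $\Lambda_{a,b}(1)=1+\sum_{t=a}^{b-1}\mu_t\le5$.

### 4.2. Algorithm Overview

Plain empirical optimization does not attain the rate $\Gamma/\sqrt n$ for all $n$. Take one period, with demand $1$ with probability $1/n$ and $0$ otherwise, and let $0<h\ll p/n$. With constant probability no sample is positive. The empirical solution then orders nothing and loses about $p/n$, far more than $\sqrt{hp/n}$. A symmetric failure occurs when $h\gg np$.

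We correct the first failure by ordering until the estimated marginal cost reaches $p_t/n$. We correct the second by vetoing positive base stocks when a pilot trajectory indicates that leftover stock would be very expensive.

**Algorithm 1 (one batch).** *Input:* an integer $n\ge2$ and, for each period, one pilot sample $D_t^0$ and $n$ main samples.

1. Compute $\hat u_t,\hat v_t$ from the main samples, for $t=T,\dots,1$.
2. Set $S_t^\circ=\inf\big(\{z\in[0,1]:\hat u_t(z)\ge p_t/n\}\cup\{1\}\big)$.
3. Set $\hat H_{T+1}=0$ and $\hat H_t=h_t+e^{-D_t^0/8}\hat H_{t+1}$. Call period $t$ *vetoed* if $\hat H_t>np_t$.
4. Return $\hat S_t=0$ in vetoed periods and $\hat S_t=S_t^\circ$ in the others.

### 4.3. Analysis of Algorithm 1

The lemmas of this subsection are proved in Appendix B. For $S\in[0,1]^T$, let $R_{T+1}=0$ and $R_t=\max\{v_t\mathbf 1_{[0,S_t)},\,P_tR_{t+1}\}$. Define the understocking and overstocking terms
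$$
\mathrm{Und}(S)=\sum_t\int_{S_t}^1u_t^-,\qquad
\mathrm{Ovr}(S)=\sum_t\int(R_t-P_tR_{t+1})=\Lambda_{1,T}(R).
$$

**Lemma 3.** *For all $t$ and $|x|\le1$, we have $V_t^S(x)-V_t^*(x)\le\mathrm{Und}(S)+\mathrm{Ovr}(S)$.*

Stock rarely survives many epochs. The next lemma collects the consequences.

**Lemma 4.**

*(i) Every epoch $J$ satisfies $\mathbb Ee^{D(J)/8}\le2$. Every epoch but the last also satisfies $\mathbb P(D(J)\le1)\le1/4$ and $\mathbb Ee^{-D(J)/8}\le2/3$.*

*(ii) $\sum_jG_j\le30\,\Gamma$.*

*(iii) If $a\in J_j$, then $p_av_a(1)\le4G_j^2$. Moreover, for $0\le w_a\le\dots\le w_T$,*
$$\sum_{s\ge a}4^{j-\ell(s)}w_s\alpha_s\le4\sum_{s\ge a}2^{j-\ell(s)}w_sh_s .$$

The following two lemmas control understocking.

**Lemma 5.** *Let $y\in[0,1]$ and $a\le b$ satisfy $u_a(y)<0$ and $v_{b+1}(y)=0$. There is a random variable $\xi$ with $\mathbb E\xi^2\le3\gamma([a,b])^2/(n-1)$ such that*
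$$\hat u_a(y)\le\hat v_{b+1}(y)+\xi-u_a^-(y)\,\frac{\hat q_a(y)}{q_a(y)}.$$

**Lemma 6.** $\mathbb E\,\mathrm{Und}(\hat S)\le\big(30\,\Gamma+7\sum_jG_j\big)/\sqrt n$.

Overstocking occurs at data-dependent times. We handle it with a maximal inequality, which avoids a union bound over periods.

**Lemma 7.** *Fix $a\le b$ and $\theta>0$, and put $\lambda_t=\theta+\bar p_{a,t}$. Then $\alpha_t\ge0$ for $t\ge a$. There are nonnegative functions $Q_a,\dots,Q_{T+1}$, determined by the main samples, such that for $a\le t\le T$,*
$$Q_t\ge P_tQ_{t+1},\qquad Q_t\ge\tfrac12v_t-\hat v_t-\tfrac12\theta,$$
*and*
$$\mathbb E\,\Lambda_{a,b}(Q)\le\frac1{\theta n}\sum_{s=a}^T\mathbb P\big(D([b,s-1])\le1\big)\,\lambda_s\alpha_s .$$

**Lemma 8.** $\mathbb E\,\mathrm{Ovr}(\hat S)\le175\sum_jG_j/\sqrt n$.

Adding Lemmas 6 and 8 and applying Lemma 4(ii) gives the guarantee for one batch.

**Proposition 9.** *For all costs, all demand laws on $[0,1]$ and all $n\ge2$, Algorithm 1 satisfies*
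$$\mathbb E\big[\mathrm{Und}(\hat S)+\mathrm{Ovr}(\hat S)\big]\le C_0\,\Gamma/\sqrt n,\qquad C_0=5500.$$

### 4.4. Complexity Results

The full algorithm rounds the data for fast computation and uses the standard median device to raise the confidence.

**Algorithm 2.** *Input:* $\epsilon>0$ and $\delta\in(0,1)$.

1. Set $n=\max\{2,\lceil(64C_0\Gamma/\epsilon)^2\rceil\}$ and $L=\max\{1,\lceil4TM/\epsilon\rceil\}$. Let $m$ be the least odd integer with $m\ge32\log(1/\delta)$.
2. Take $N=m(n+1)$ samples per period and round each down to a multiple of $1/L$.
3. Run Algorithm 1 on $m$ disjoint batches, obtaining $S^1,\dots,S^m$.
4. Return their coordinatewise median $S$.

**Theorem 10.** *Let the costs be nonnegative and the demands independent with values in $[0,\bar D]$. For every $\epsilon>0$ and $\delta\in(0,1)$, Algorithm 2 uses*
$$N=O\Big(\Big(1+\frac{\bar D^2\Gamma^2}{\epsilon^2}\Big)\log\frac2\delta\Big)$$
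*samples per period, with a universal constant. With probability at least $1-\delta$, its output satisfies*
$$V_t^S(x)\le V_t^*(x)+\epsilon\qquad\text{for all }t\in[T],\ x\in[-\bar D,\bar D].$$
*It performs $\tilde O(T^2+TN+T^2M\bar D/\epsilon)$ elementary operations on real numbers. For bounded costs and bounded $\bar D$, this is $\tilde O(T^3\max\{1,\epsilon^{-2}\})$.*

**Remark 11.** Theorems 2 and 10 match at constant confidence, in the range of $\epsilon$ that Theorem 2 gives for a maximizing family. We do not claim that the factor $\log(2/\delta)$ is optimal. The quantity characterized is the largest number of samples taken from any one period. We do not address uneven allocation of a total budget or the pooling of identically distributed periods.

## 5. Conclusion

In the backlog model with independent bounded demands, zero lead time and zero ordering cost, the per-period sample complexity is $\Theta(\bar D^2\Gamma^2\epsilon^{-2})$ for every cost sequence with $\Gamma>0$, at constant confidence and small $\epsilon$. The horizon enters only through $\Gamma$, which pairs shortage costs with the holding costs that follow them.

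## Appendix A. Proof of Theorem 2

Extra samples can be ignored, so it suffices to rule out $N=\lfloor(\Gamma(\mathcal I)/(128\epsilon))^2\rfloor$. The condition on $\epsilon$ gives $N\ge\lfloor4r(\mathcal I)\rfloor\ge r(\mathcal I)$.

**Step 1: the instances.** List the intervals of $\mathcal I$ in order. Keep either the odd-numbered or the even-numbered ones, so that those kept contribute at least $\Gamma(\mathcal I)/2$. No two kept intervals are adjacent. For a kept interval $I=[a,b]$, put
$$\kappa_I=\frac{h(I)}{p_a+h(I)},\qquad\Delta_I=\frac18\sqrt{\frac{\kappa_I(1-\kappa_I)}N},\qquad g_I=\frac18\sqrt{\frac{p_ah(I)}N}.$$
Since $N\ge r(\mathcal I)$, we have $\Delta_I\le\frac18\min\{\kappa_I,1-\kappa_I\}$.

Choose independent uniform signs $\sigma_I$. Let $D_a$ be Bernoulli with mean $\kappa_I+\sigma_I\Delta_I$, and let $D_t=0$ for $a<t\le b$. Outside the kept intervals, let $D_t=1$.

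**Step 2: the excess cost.** Stock cannot fall during $[a+1,b]$. A policy that chooses $y_a=y$ therefore pays, in expectation over $I$, at least
$$f_I(y)=\mathbb E\big[p_a(D_a-y)^++h(I)(y-D_a)^+\big].$$
Projecting $y$ onto $[0,1]$ does not increase $f_I$. On $[0,1]$, the function $f_I$ is affine with slope $-\sigma_Ig_I$ and minimizer $y_I^*=(1+\sigma_I)/2$.

Consider the base-stock levels $y_I^*$ in period $a$, $0$ on $[a+1,b]$, and $1$ outside the kept intervals. This policy enters every kept interval with zero stock and pays exactly $\sum_I\min f_I$.

Let $\bar y_I$ be the projection onto $[0,1]$ of the learned policy's decision $y_a$. Its excess cost is then at least
$$X=\sum_Ig_I\,\mathbb E\big[\,|\bar y_I-y_I^*|\ \big|\ \sigma,\text{ data, the algorithm's randomness}\big].$$
We have $0\le X\le g$, where $g:=\sum_Ig_I\ge\Gamma(\mathcal I)/(16\sqrt N)\ge8\epsilon$.

**Step 3: testing.** Fix all signs except $\sigma_I$. Of the information available when $y_a$ is chosen, only the $N$ samples of period $a$ have a law that depends on $\sigma_I$. By (C3) in Appendix C, the relative entropy between the two cases is at most
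$$\frac{N(2\Delta_I)^2}{(7/8)^2\kappa_I(1-\kappa_I)}=\frac4{49},$$
so their total variation distance is below $1/4$. Hence $\mathbb E|\bar y_I-y_I^*|\ge3/8$ and $\mathbb EX\ge3g/8$.

Since $X\le g$, it follows that $\mathbb P(X>g/8)\ge2/7$. For some choice of signs, the excess cost therefore exceeds $\epsilon$ with probability greater than $1/4$. ∎

## Appendix B. Omitted Proofs from Section 4

### Proof of Lemma 3

Run $S$ from stock $x$ in period $t_0$, so that every $y_t$ lies in $[0,1]$. Telescoping the Bellman equations gives
$$V_{t_0}^S(x)-V^*_{t_0}(x)=\sum_{t\ge t_0}\mathbb E\big[U_t(y_t)-V^*_t(y_t)\big]+\sum_{t\ge t_0}\mathbb E\big[V^*_t(y_t)-V^*_t(x_t)\big].$$
Since $U_t(y_t)-V_t^*(y_t)=\int_{y_t}^1u_t^-$ and $y_t\ge S_t$, the first sum is at most $\mathrm{Und}(S)$.

For the second sum, put $\Psi_t(x)=\int_0^{x^+}R_t$. Every $z\in(x_t^+,y_t)$ lies below $S_t$, so
$$V_t^*(y_t)-V_t^*(x_t)\le\Psi_t(y_t)-\Psi_t(x_t).$$
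Also $\mathbb E[\Psi_{t+1}(x_{t+1})\mid y_t]=\int_0^{y_t}P_tR_{t+1}$. As $\Psi_{t_0}\ge0$ and $\Psi_{T+1}=0$, the second sum is at most $\sum_{t\ge t_0}\mathbb E\int_0^{y_t}(R_t-P_tR_{t+1})$. The integrands are nonnegative, so this is at most $\mathrm{Ovr}(S)$. ∎

### Proof of Lemma 4

(i) Convexity gives $\mathbb Ee^{cD_t}\le\exp((e^c-1)\mu_t)$ for every real $c$. Taking $c=1/8$, $c=-1$ (with Markov's inequality) and $c=-1/8$ gives the three bounds
$$e^{5(e^{1/8}-1)}<2,\qquad e^{1-4(1-e^{-1})}<\tfrac14,\qquad e^{-4(1-e^{-1/8})}<\tfrac23 .$$

(ii) We have $G_j\le\sum_{i\ge0}(2/3)^{i/2}\gamma(J_j\cup\dots\cup J_{j+i})$, where the sum runs over those $i$ for which $J_{j+i}$ exists. For fixed $i$, sort these unions by $j$ modulo $i+1$. This gives $i+1$ families of disjoint intervals. By Lemma 1(iii),
$$\sum_jG_j\le\Gamma\sum_{i\ge0}(i+1)(2/3)^{i/2}\le30\,\Gamma.$$

(iii) Iterating $v_t\le P_t(h_t+v_{t+1})$ gives
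$$v_t(1)\le\sum_{s\ge t}h_s\,\mathbb P\big(D([t,s])\le1\big).\tag{4}$$
By (i) and independence, $v_a(1)\le4\sum_{s\ge a}4^{j-\ell(s)}h_s$. This proves the first claim.

For the second, let $l\ge j$, $I=J_l\cap[a,T]$ and $b=\max I$. Summation by parts, followed by (4), gives
$$\sum_{s\in I}w_s\alpha_s\le\sum_{s\in I}w_sh_s+w_b\int v_{b+1}\le4\sum_{s\ge\min I}4^{l-\ell(s)}w_sh_s .$$
Multiply by $4^{j-l}$ and sum over $l$. A period $s$ with $\ell(s)=j+i$ receives weight $4(i+1)4^{-i}\le4\cdot2^{-i}$. ∎

### Proof of Lemma 5

All functions in this proof are restricted to $[0,y]$, where $v_a=v_{b+1}=0$.

**Step 1: a reduced penalty.** Put $\tilde p_t=p_t-u_t^-/q_t$ where $u_t<0$, and $\tilde p_t=p_t$ elsewhere. Then $0\le\tilde p_t\le p_t$ and
$$v_t=P_t(h_t+v_{t+1})-\tilde p_tq_t.\tag{5}$$
Let $\tilde v_{b+1}=0$, and for $t=b,\dots,a$ define
$$\tilde v_t=\big(\hat P_t(h_t+\tilde v_{t+1})-p_t\hat q_t\big)^+,\qquad\xi_t=\hat P_t(h_t+\tilde v_{t+1})-\tilde p_t\hat q_t-v_t .$$
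Since $\hat v_{b+1}$ is nondecreasing, backward induction gives $\hat v_t\le\tilde v_t+\hat v_{b+1}(y)$. Hence
$$\hat u_a(y)\le\hat v_{b+1}(y)+\xi_a(y)-(p_a-\tilde p_a(y))\,\hat q_a(y).$$
This is the asserted inequality with $\xi=\xi_a(y)$.

**Step 2: error propagation.** Put $e_t=\tilde v_t-v_t$, so that $e_{b+1}=0$. Where $u_t\ge0$, we have $\tilde v_t=(v_t+\xi_t)^+$. Where $u_t<0$, we have $v_t=0$ and $0\le\tilde v_t\le\xi_t^+$. In both cases $|e_t|\le|\xi_t|$.

Condition on the samples of periods after $t$. Then $\xi_t(z)$ is the average of $n$ independent copies of $W+Y$, where
$$W=(h_t+v_{t+1}(z-D_t))\mathbf 1\{D_t\le z\}-\tilde p_t(z)\mathbf 1\{D_t>z\}-v_t(z),$$
$$Y=e_{t+1}(z-D_t)\mathbf 1\{D_t\le z\}.$$
By (5), $W$ has mean zero. Its variance is the value at $z$ of
$$\sigma_t^2:=P_t\big[(h_t+v_{t+1})^2\big]+\tilde p_t^2q_t-v_t^2 .$$
Since $\mathrm{Var}(W+Y)\le\frac n{n-1}\mathrm{Var}\,W+n\,\mathrm{Var}\,Y$, the conditional second moment of $\xi_t(z)$ is at most $P_t(e_{t+1}^2)(z)+\sigma_t^2(z)/(n-1)$.

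Define sub-probability measures by $\rho_t(f)=(P_a\cdots P_{t-1}f)(y)$, with $\rho_a(f)=f(y)$. Iterating the last bound gives
$$\mathbb E\xi^2\le\frac1{n-1}\sum_{t=a}^b\rho_t(\sigma_t^2).$$

**Step 3: the total variance.** The terms $\rho_t(v_t^2)$ telescope and vanish at both ends. Therefore
$$\sum_{t=a}^b\rho_t(\sigma_t^2)=\sum_{t=a}^bh_t\,\rho_{t+1}(h_t+2v_{t+1})+\sum_{t=a}^b\rho_t(\tilde p_t^2q_t).\tag{6}$$
Put $\chi_t=\rho_t(v_t)\ge0$ and $g_t=\rho_t(\tilde p_tq_t)$. Then $\chi_a=\chi_{b+1}=0$, and (5) gives
$$\chi_{t+1}\le\rho_{t+1}(h_t+v_{t+1})=\chi_t+g_t\le h_t+\chi_{t+1}.$$
Also $\sum_t\rho_t(q_t)=\sum_t(\rho_t(1)-\rho_{t+1}(1))\le1$. Hence $\chi_t+g_t\le\sum_{s=a}^tg_s\le\bar p_{a,t}$. The first sum on the right of (6) is thus at most $2\gamma([a,b])^2$.

The second sum is at most
$$\sum_t\bar p_{a,t}\,g_t\le\sum_t\bar p_{a,t}\,(h_t+\chi_{t+1}-\chi_t)\le\gamma([a,b])^2 .$$
The last step is summation by parts, using that $\bar p_{a,t}$ is nondecreasing in $t$. ∎

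### Proof of Lemma 6

Since $\int u_t^-\le p_t\mu_t$, we have
$$\mathrm{Und}(\hat S)\le\sum_{t\text{ vetoed}}p_t\mu_t+\int\sum_tu_t^-(y)\,\mathbf 1\{\hat u_t(y)\ge p_t/n\}\,dy.\tag{7}$$

**Vetoed periods.** In such a period, $p_t\le(p_t\hat H_t/n)^{1/2}$. We have $\hat H_t=\sum_{s\ge t}h_se^{-D^0([t,s-1])/8}$, so Lemma 4(i) gives $p_t\,\mathbb E\hat H_t\le\frac32G_j^2$ for $t\in J_j$. By Jensen's inequality, the first sum in (7) has mean at most $5\sqrt{3/2}\sum_jG_j/\sqrt n\le7\sum_jG_j/\sqrt n$.

**The integral.** Fix $y$. The periods with $u_t(y)<0$ are deterministic. Let $a$ be one of them, and let $b+1$ be the next one, or $T+1$ if there is none. Take $\xi$ from Lemma 5 and write
$$u=u_a^-(y),\qquad\tau=p_a/n,\qquad K=n\hat q_a(y),\qquad\nu=nq_a(y),$$
$$Z=\hat v_a(y),\qquad Z'=\hat v_{b+1}(y),\qquad A=Z'+|\xi|-Z.$$
Then $0<u\le\tau\nu$. The variable $K$ is binomial with mean $\nu$ and is independent of $Z'$. Lemma 5 gives $Z\le(Z'+|\xi|-uK/\nu)^+$. Consequently $A\ge\min\{Z',uK/\nu\}\ge0$.

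On the event $Z\ge\tau$, we have both $A\ge uK/\nu$ and $Z'+|\xi|\ge\tau$. It follows that
$$u\,\mathbf 1\{Z\ge\tau\}\le2A+\frac u\tau\,\mathbf 1\{K<\nu/2\}\big(\min\{Z',\tau\}+|\xi|\big).\tag{8}$$

By (C2) and the Cauchy–Schwarz inequality, the term with $|\xi|$ has mean at most $\nu e^{-\nu/16}\|\xi\|_2\le6\|\xi\|_2$.

For the term with $Z'$, note that
$$A\ge\mathbf 1\{K\ge1\}\,\frac u{\tau\nu}\min\{Z',\tau\},\qquad\mathbb P(K\ge1)\ge1-e^{-\nu}\ge\frac\nu{1+\nu}.$$
By independence and (C2), that term has mean at most $(1+\nu)e^{-\nu/8}\,\mathbb EA\le4\,\mathbb EA$.

The left side of (8) therefore has mean at most $6\,\mathbb EA+6\|\xi\|_2$. Now sum over the intervals $[a,b]$. The differences $Z'-Z$ telescope to a nonpositive number. By Lemmas 5 and 1(iii), the total is at most
$$12\sum\|\xi\|_2\le12\sqrt{\frac3{n-1}}\;\Gamma\le\frac{30\,\Gamma}{\sqrt n}.$$
Integrating over $y$ finishes the proof. ∎

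### Proof of Lemma 7

Set $\lambda_{T+1}=\lambda_T$ and $Q_{T+1}=0$, and define
$$\omega_t=\theta\Big(1+\frac{v_t}{\lambda_t}\Big),\qquad d_t=(v_t-\hat v_t)^+,$$
$$Q_t=\max\Big\{P_tQ_{t+1},\ d_t-\frac{\omega_t}2\Big\},\qquad B_t=Q_t+\frac{((d_t-Q_t)^+)^2}{\omega_t}.$$
Since $\omega_t\le\theta+v_t$, the two pointwise claims about $Q_t$ hold.

By (2), $P_tv_{t+1}\le v_t+p_tq_t$. Together with $p_t\le\lambda_t\le\lambda_{t+1}$ and $P_t1=1-q_t$, this gives
$$P_t\omega_{t+1}\le\omega_t.\tag{9}$$

**One step.** Let $\mathbb E_t$ denote expectation given the main samples of periods after $t$. The function $w=\min\{v_{t+1},\hat v_{t+1}\}=v_{t+1}-d_{t+1}$ is nonnegative and nondecreasing. Put $\beta_t=h_t+w-v_t+P_td_{t+1}$. We claim that
$$\beta_t\ge0,\qquad\mathbb E_tB_t\le P_tB_{t+1}+\frac{\lambda_t\beta_t}{\theta n}.\tag{10}$$

Fix $z$, evaluate all functions at $z$ unless another argument is shown, and put $c=P_tQ_{t+1}\ge0$. The map $x\mapsto x+((d_t-x)^+)^2/\omega_t$ is nonincreasing for $x\le d_t-\omega_t/2$. Hence
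$$B_t\le c+\frac{((d_t-c)^+)^2}{\omega_t}.\tag{11}$$
If $v_t=0$, then $d_t=0$ and (10) is immediate.

Suppose that $v_t>0$, and consider
$$X=(h_t+w(z-D_t))\mathbf 1\{D_t\le z\}-p_t\mathbf 1\{D_t>z\}.$$
This variable lies in $[-p_t,\,h_t+w(z)]$ and has conditional mean $v_t-P_td_{t+1}$. Thus $\beta_t\ge0$, and by (C1) its conditional variance is at most
$$\beta_t\,(v_t+\lambda_t)=\beta_t\lambda_t\omega_t/\theta.$$

Let $\zeta$ be the conditional mean of $X$ minus its average over the $n$ samples. That average is at most $\hat u_t$, so $d_t\le(P_td_{t+1}+\zeta)^+$. Writing $F=(d_{t+1}-Q_{t+1})^+$ and using $c\ge0$, we obtain $(d_t-c)^+\le|P_tF+\zeta|$. Therefore
$$\mathbb E_t\big((d_t-c)^+\big)^2\le(P_tF)^2+\frac{\beta_t\lambda_t\omega_t}{\theta n}.$$
By the Cauchy–Schwarz inequality and (9), $(P_tF)^2\le\omega_t\,P_t(F^2/\omega_{t+1})$. Substituting into (11) proves (10).

**Summation.** Since $\int P_td_{t+1}\le\int d_{t+1}$, we have $0\le\int\beta_t\le\alpha_t$. By (10),
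$$\mathbb E\int(B_t-P_tB_{t+1})\le\frac{\lambda_t\alpha_t}{\theta n}.$$
For $f\ge0$ we also have $\int P_b\cdots P_{s-1}f\le\mathbb P(D([b,s-1])\le1)\int f$. Iterating (10) from $B_{T+1}=0$ then gives
$$\mathbb E\int B_b\le\frac1{\theta n}\sum_{s\ge b}\mathbb P\big(D([b,s-1])\le1\big)\lambda_s\alpha_s .$$
Insert these two bounds into the first expression in (3). The lemma follows because $Q\le B$ and $\Lambda_{a,b}$ is positive. ∎

### Proof of Lemma 8

Condition on the pilot samples, which are independent of the main samples. The contribution of epoch $J_j$ to $\mathrm{Ovr}(\hat S)$ is
$$O_j=\sum_{t\in J_j}\int\big(v_t\mathbf 1_{[0,\hat S_t)}-P_tR_{t+1}\big)^+.$$
Vetoed periods contribute nothing. If the whole epoch is vetoed, then $O_j=0$ and we set $H=0$. Otherwise, let $a$ be its first period that is not vetoed, let $b=\max J_j$, and set
$$H=\sum_{s\ge a}2^{j-\ell(s)}h_s .$$
Let $R'$ follow the recursion for $R$ on $[a,b]$, started from $R'_{b+1}=0$. Then $R'\le R$, so $O_j\le\Lambda_{a,b}(R')$.

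Take any $\theta>G_j/\sqrt n$ and the functions $Q_t$ of Lemma 7. Let $t\in[a,b]$ and $z<\hat S_t$, so that $\hat v_t(z)\le p_t/n$. There are two cases.

- If $v_t(z)\le4p_t/n$, then $v_t(z)\le2\sqrt{p_tv_t(1)/n}\le4\theta$ by Lemma 4(iii).
- Otherwise $\hat v_t(z)\le v_t(z)/4$, and Lemma 7 gives $v_t(z)\le2\theta+4Q_t(z)$.

Since $Q_t\ge P_tQ_{t+1}$, backward induction gives $R'_t\le4\theta+4Q_t$ on $[a,b]$.

By Lemma 4(i), $\mathbb P(D([b,s-1])\le1)\le4\cdot4^{j-\ell(s)}$. Apply Lemma 7, and then Lemma 4(iii) with $w_s=\lambda_s$. This gives
$$\mathbb E[O_j\mid\text{pilot}]\le20\theta+\frac{64}{\theta n}\big(\theta H+G_j^2\big).$$
Letting $\theta$ decrease to $G_j/\sqrt n$, we obtain
$$\mathbb E[O_j\mid\text{pilot}]\le\frac{84\,G_j}{\sqrt n}+\frac{64H}n.\tag{12}$$

It remains to bound $H$. Period $a$ is not vetoed, so $\hat H_a\le np_a$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
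H^2&\le\hat H_a\sum_{s\ge a}4^{j-\ell(s)}e^{D^0([a,s-1])/8}\,h_s\\
&\le n\sum_{s\ge\min J_j}4^{j-\ell(s)}e^{D^0(J_j\cup\dots\cup J_{\ell(s)})/8}\,h_s\,\bar p_{\min J_j,\,s}.
\end{aligned}
$$
The last expression does not involve the random period $a$. By Lemma 4(i), its exponential factor has mean at most $2^{\ell(s)-j+1}$. Hence $\mathbb EH^2\le2nG_j^2$.

With (12), this gives $\mathbb EO_j\le(84+64\sqrt2)\,G_j/\sqrt n\le175\,G_j/\sqrt n$. Summing over $j$ completes the proof. ∎

### Proof of Theorem 10

The sample count follows from the choice of $m$ and $n$.

**Rounding.** Run any base-stock policy from the same state on the original and the rounded demands. The two stock levels always differ by at most $T/L$, so the costs differ by at most $TM/L\le\epsilon/4$. Both instances have an optimal base-stock policy. It therefore suffices to show that $S$ is $(\epsilon/2)$-optimal for the rounded instance, to which $\mathrm{Und}$ and $\mathrm{Ovr}$ now refer.

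**The median.** Call batch $i$ *good* if $\mathrm{Und}(S^i)+\mathrm{Ovr}(S^i)\le\epsilon/8$. By Proposition 9 and Markov's inequality, each batch is good with probability at least $7/8$. By (C2), with probability at least $1-e^{-m/32}\ge1-\delta$, at most $m/4$ batches are not good. Assume this event.

If $z<S_t$, then more than half of the batches have $z<S_t^i$, and at least $m/4$ of these are good. The same holds for the condition $z\ge S_t$. Hence
$$\mathbf 1\{z<S_t\}\le\frac4m\sum_{i\text{ good}}\mathbf 1\{z<S_t^i\},\qquad\mathbf 1\{z\ge S_t\}\le\frac4m\sum_{i\text{ good}}\mathbf 1\{z\ge S_t^i\}.$$
Let $R^i$ be the functions $R$ associated with $S^i$. The first inequality and backward induction give $R\le\frac4m\sum_{i\text{ good}}R^i$. Positivity of $\Lambda_{1,T}$ and the second inequality then yield
$$\mathrm{Und}(S)+\mathrm{Ovr}(S)\le\frac4m\sum_{i\text{ good}}\big(\mathrm{Und}(S^i)+\mathrm{Ovr}(S^i)\big)\le\frac\epsilon2 .$$
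Lemma 3 gives the guarantee for all periods and stock levels.

**Running time.** Computing $\Gamma$ takes $O(T^2)$ operations, and reading the data takes $O(TN)$. With rounded samples, $\hat u_t$ is constant on each cell $[i/L,(i+1)/L)$. Each step of (2) is then one discrete convolution, which takes $O(L\log(2L))$ operations by the fast Fourier transform. The total is $O(T^2+TN+mTL\log(2L))$. For bounded costs, Lemma 1(i) gives the stated simplification. ∎

## Appendix C. Auxiliary Results

We use the following standard inequalities.

**(C1)** (Bhatia and Davis, 2000.) If $x_0\le X\le x_1$, then $\mathrm{Var}\,X\le(x_1-\mathbb EX)(\mathbb EX-x_0)$.

**(C2)** (Chernoff; Hoeffding.) Let $K$ be a sum of $k$ independent Bernoulli variables, with $\mathbb EK=\nu$. Then $\mathbb P(K<\nu/2)\le e^{-\nu/8}$, and $\mathbb P(K\ge\nu+kx)\le e^{-2kx^2}$ for $x>0$.

**(C3)** For $x,x'\in(0,1)$, the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(x')$ is at most $(x-x')^2/(x'(1-x'))$. For any two laws, Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
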